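# Incremental Intervention Effects in Studies with Latent Adherence and Many Timepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subjects in longitudinal studies differ persistently in how readily they take treatment, and covariates rarely explain these differences in full. We ask what an incremental intervention, which multiplies the odds of the propensity score by $\delta$ at each of $T$ timepoints, does in such a population. When a latent adherence trait has connected support, every $\delta>1$ eventually treats all subjects as if they had the most extreme trait, although there is no unmeasured confounding. In random-intercept logistic models with arbitrary covariate feedback we obtain the exact rate: the effective odds multiplier is of order $T^{1-1/\delta}$, and each subject goes untreated only about $T^{1/\delta}$ times. The known variance advantage over the always-treated effect then becomes an exponential disadvantage. The logarithm of the sample size needed by any estimator is of order $(\log\delta)^2T^{1/\delta}$, so a milder fixed intervention is eventually harder to evaluate than a stronger one. Finally, we show that the effect of multiplying each subject's own odds by $\delta$ can be estimated at or near the root-$n$ rate when $T\ge n$, without parametric models for the trait distribution or the outcome.

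## 1 Introduction

Diaries, health records and mobile devices now record treatment decisions at many timepoints. In such data few subjects follow any one treatment sequence, and evaluating a fixed regime can require exponentially many observations (Kallus and Uehara, 2020). This has encouraged the study of interventions that stay close to observed practice. Examples include the incremental interventions of Kennedy (2019), the risk-ratio shifts of Wen et al. (2023), and the infinitesimal perturbations of Lai and Wager (2026).

Kim, Kennedy and Naimi (2021) extended incremental effects to studies with dropout and let the number of timepoints grow. For a constant propensity score, they showed that the variance of the weighted incremental estimator is exponentially smaller than that of its always-treated counterpart. They suggested that this comparison carries over to observational studies. They also remarked that the intervention compounds over time, since it changes the histories at which later propensity scores are evaluated.

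We ask how large this compounding is when the treatment probability varies between subjects for unrecorded reasons. The propensity score then uses past treatments to infer what kind of subject it is facing. Under intervention it takes the extra treatments as evidence of high adherence. It rises accordingly, and the intervention multiplies the raised odds again.

Related feedback is known in other settings. With beta-distributed adherence and no covariates, the intervened process is a Pólya urn with unequal weights, whose limit follows from Athreya and Karlin (1968); see also Ensign et al. (2018). Frazier and Wang (2026) note that a constant bias can make Bayesian predictive resampling diverge. Frick et al. (2023) use martingales to show that slight misspecification can overturn Bayesian learning, and Ortega et al. (2021) describe sequence models that mistake their own actions for evidence. To our knowledge the consequences for incremental effects have not been studied. The urn argument also does not extend to nonconjugate random effects, or to covariates that respond to treatment.

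In this paper we first prove that the feedback drives every subject to the edge of the population, for general treatment models and general shifts of the propensity score. We then find its rate in random-intercept models, uniformly in $\delta$. From this we deduce that the variance comparison reverses, and we locate the minimax threshold for consistent estimation. Lastly we study a subject-level effect that is free of this feedback, and construct an estimator whose error bound improves as timepoints are added.

## 2 Setup

We use the notation of Kim et al. (2021). At time $t$ a subject has covariates $X_t$, treatment $A_t\in\{0,1\}$ and outcome $Y_t\in[0,1]$. The history is $H_t=(\overline X_t,\overline A_{t-1},\overline Y_{t-1})$ and the propensity score is $\pi_t=\mathbb P(A_t=1\mid H_t)$. We write $S_t=\sum_{s\le t}A_s$ and $N_t=t-S_t$ for the numbers of treated and untreated timepoints.

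We observe $n$ independent subjects. Dropout is monotone and at random, and $R_{T+1}$ indicates completion of the study. The probability of completion given the full record is
$$\Omega_T=\prod_{t\le T}\mathbb P(R_{t+1}=1\mid H_t,A_t,R_t=1).$$

The incremental intervention treats with probability $q_t=q(\pi_t;\delta)$, where
$$q(p;\delta)=\frac{\delta p}{\delta p+1-p}.$$
Let $\mathbb Q_\delta$, with expectation $\mathbb E_\delta$, be the law obtained by replacing $\pi_t$ with $q_t$ and removing dropout. Under consistency and sequential randomization this is the counterfactual law. The incremental effect is
$$\psi_T(\delta)=\mathbb E_\delta(Y_T)=\mathbb E(W_TY_T),\qquad W_T=\prod_{t\le T}\frac{\delta A_t+1-A_t}{\delta\pi_t+1-\pi_t}.$$
We mostly take $\delta\ge1$. Results for $\delta<1$ follow by exchanging the treatment labels.

The following assumption is in force throughout.

**Assumption B1.** There is an unobserved real variable $U\sim G$, independent of $X_1$, such that $(Y_t,X_{t+1})\perp\!\!\!\perp U\mid H_t,A_t$ for all $t$.

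Thus $U$ acts only through treatment and is not a confounder. Covariates and outcomes may depend on the observed past in any way. With $p_t(u)=\mathbb P(A_t=1\mid H_t,U=u)$, Bayes' rule gives
$$\pi_t=\int p_t\,d\Pi_{t-1},\qquad \Pi_t(du)\propto\prod_{s\le t}p_s(u)^{A_s}\{1-p_s(u)\}^{1-A_s}\,G(du).\tag{1}$$
Under intervention, $\pi_t$ and $\Pi_t$ remain these same functions of the history.

Our upper bounds on estimation error need a condition on total retention. The lower bounds do not.

**Assumption D.** $\Omega_T\ge\omega_0$ for some $\omega_0>0$ that does not depend on $T$.

## 3 Infinite Time Horizon Analysis

In this section we describe the treatment process under intervention. Our first result needs only that the trait raises the chance of treatment and has no gaps in its range.

**Assumption B2.** The support of $G$ is an interval with upper endpoint $u_+\le\infty$. Over all times and histories, the functions $p_t$ are equicontinuous on $[-\infty,\infty]$, with $p_t(-\infty)=0$ and $p_t(\infty)=1$. For each $u<v$, the difference $p_t(v)-p_t(u)$ is bounded below by a positive constant.

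**Theorem 3.1.** *Suppose B2 holds. Let treatment be assigned with probability $q_t=\zeta(\pi_t)$, where $\zeta:[0,1]\to[0,1]$ is continuous and $\zeta(p)>p$ on $(0,1)$. Then, almost surely under this intervention, $\Pi_t$ converges weakly to the point mass at $u_+$, and*
$$q_t-\zeta\{p_t(u_+)\}\to0 .$$
*In particular, $q_t\to1$ if $U$ is unbounded above.*

The proof is given in Appendix A.1. The theorem covers every $\delta>1$, as well as risk-ratio and truncated additive shifts. Changing the scale of the shift therefore does not remove the feedback.

To obtain rates we use the random-intercept logistic model, a standard model for repeated binary data (Stiratelli et al., 1984). Write $\sigma(v)=1/(1+e^{-v})$.

**Assumption B3.** $p_t(u)=\sigma(u+b_t)$, where the offsets $b_t=b_t(H_t)$ are arbitrary functions with $|b_t|\le K$.

**Assumption B4.** $G$ has density $g=e^{\ell}$ with $\ell$ continuously differentiable. For some $L$, we have $|\ell'(u)|\le L(1+|u|)$ for all $u$, and $\operatorname{sign}(u)\ell'(u)\le-1/L$ for $|u|\ge L$.

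Assumption B4 holds for normal distributions of any positive variance, for finite mixtures of these, and when $\sigma(U)$ has a beta distribution.

We summarize a subject's apparent adherence by the fitted intercept $V_t$, defined as the unique root of
$$D_t(v)=2\sigma(v)+\sum_{s\le t}\sigma(v+b_s)-S_t-1.\tag{2}$$
This is the maximum likelihood estimate of $U$ after adding one treated and one untreated pseudo-observation. Without intervention it is consistent for $U$.

**Theorem 3.2.** *Suppose B3 and B4 hold. Fix $\delta_u<\infty$ and write $\gamma=1-1/\delta$.*

1. *We have*
$$\sup_{1\le\delta\le\delta_u}\mathbb E_\delta\Big(\sup_{t\ge1}|V_t-\gamma\log t|\Big)<\infty .$$
*Moreover $\operatorname{logit}\pi_T-b_T-V_{T-1}\to0$ in $\mathbb Q_\delta$-probability, uniformly in $\delta\in[1,\delta_u]$.*
2. *If $\delta=\delta_T\ge1$ tends to one at any rate, then $V_T-\gamma\log T\rightsquigarrow G$ under $\mathbb Q_{\delta_T}$.*
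3. *For fixed $\delta>1$ there is a random variable $\xi\in(0,\infty)$ such that, $\mathbb Q_\delta$-almost surely,*
$$\frac{N_T}{\big(\sum_{t\le T}e^{-b_t}\big)^{1/\delta}}\to\xi,\qquad \frac{\log W_T}{N_T}\to\delta-1-\log\delta .$$

The proof is given in Appendices A.2 and A.3. By part 1, a nominal odds multiplier $\delta$ acts at time $T$ as a multiplier of order $T^{1-1/\delta}$. The exponent does not depend on $G$, the offsets or the covariate process. For $\delta$ near one, part 2 shows that the intervention asymptotically translates the whole intercept distribution by $\gamma\log T$.

The next corollary shows what this does to the effect curve in a simple case.

**Corollary 3.1.** *Suppose B3 holds with $b_t=0$, and $\mathbb E(Y_T\mid H_T,A_T)=h(S_T/T)$ for a continuous $h$. If $\Theta=\sigma(U)$ has support $[\theta_-,\theta_+]$, then*
$$\lim_{T\to\infty}\psi_T(\delta)=\begin{cases}h\{q(\theta_-;\delta)\},&\delta<1,\\ \mathbb E\,h(\Theta),&\delta=1,\\ h\{q(\theta_+;\delta)\},&\delta>1.\end{cases}$$
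*Under B4 these values are $h(0)$, $\mathbb E\,h(\Theta)$ and $h(1)$, and for every $d>0$,*
$$\psi_T\big(d^{1/\log T}\big)\to\mathbb E\,h\{q(\Theta;d)\}.$$

Under B4, then, the curve tends to a step function. The curve obtained by multiplying each subject's own odds is compressed into a window of width $1/\log T$ around $\delta=1$.

**Remark 1.** These results concern the estimand, with the true propensity scores. Better nuisance estimation cannot alter them. In particular, a curve that is nearly flat for $\delta>1$ can reflect saturated treatment rather than a weak treatment effect.

## 4 Efficiency Theory

We now return to the comparison in Section 6 of Kim et al. (2021). With dropout weights included, the single-subject estimators of $\psi_T(\delta)$ and of the always-treated mean are
$$\widehat\psi_{inc}=\frac{R_{T+1}}{\Omega_T}W_TY_T,\qquad \widehat\psi_{at}=\frac{R_{T+1}}{\Omega_T}\Big(\prod_{t\le T}\frac{A_t}{\pi_t}\Big)Y_T .$$

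**Theorem 4.1.** *Suppose B3, B4 and D hold. Then*
$$\operatorname{Var}(\widehat\psi_{at})\le\frac{e}{\omega_0\,\mathbb P(U\ge K+\log T)}\le e^{C\log^2(T+2)}$$
*for a constant $C$. If also $\operatorname{Var}(Y_T\mid H_T,A_T)\ge v_0>0$, then for each $\delta>1$ there is $c>0$ such that, for all large $T$,*
$$\frac{\operatorname{Var}(\widehat\psi_{inc})}{\operatorname{Var}(\widehat\psi_{at})}\ge e^{cT}.$$
*The same inequality holds for the ratio of the two nonparametric efficiency bounds.*

The exponential decay of this ratio under constant propensity scores thus turns into exponential growth once a normal random intercept is added, however small its variance. Always-treated paths occur naturally among highly adherent subjects. The incremental intervention instead produces paths whose adherence keeps rising, and these are unusual for every value of $U$.

Variances can be dominated by rare paths, and a biased estimator might do much better. We therefore consider the minimax risk
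$$\mathfrak M_{n,T}(\delta)=\inf_{\widehat\psi}\,\sup\,\mathbb E\big|\widehat\psi-\psi_T(\delta)\big| .$$
The supremum is over all conditional laws of $Y_T\in[0,1]$ given $(H_T,A_T)$. Everything else, including the treatment and dropout processes, is fixed and known. The constant estimator $1/2$ shows that $\mathfrak M_{n,T}\le1/2$.

**Theorem 4.2.** *Suppose B3, B4 and D hold. Let $\delta_T\in(1,\delta_u]$ be any sequence for which*
$$k_T=(\log\delta_T)^2\,T^{1/\delta_T}\to\infty,$$
*and let $n=n_T$. Then*
$$\mathfrak M_{n,T}(\delta_T)\to\begin{cases}0&\text{if }(\log n)/k_T\to\infty,\\ 1/2&\text{if }(\log n)/k_T\to0.\end{cases}$$

Both theorems are proved in Appendix A.4. For fixed $\delta>1$, the longest usable horizon is of order $(\log n)^\delta$, so stronger interventions can be followed for longer. The largest order of $k_T$ is $T/\log^2T$. It is attained when $\log\delta$ is of order $1/\log T$, which is the window where the curve in Corollary 3.1 changes. In comparison, Theorem 4.1 shows that the always-treated mean is estimable once $\log n$ exceeds a constant multiple of $\log^2T$.

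## 5 Estimation of Subject-Level Effects

Incremental effects are often described as multiplying every subject's odds of treatment by $\delta$. Under B3, taking this description literally gives a different estimand:
$$\phi_T(\delta)=\int\mathbb E(Y_T\mid U=u+\log\delta)\,dG(u).$$
It corresponds to drawing $U'\sim G$ at baseline and treating with probability $\sigma(U'+\log\delta+b_t)$. Shifting the intercept of a mixed treatment model was proposed for clustered interference by Barkley et al. (2020) and Papadogeorgou et al. (2019), with parametric random effects. Here we use that idea over long horizons, with $G$ unknown.

When $g$ is positive, the weight for $\phi_T(\delta)$ is $\mathbb E\{g(U-\log\delta)/g(U)\mid H_T,A_T\}$. By Jensen's inequality its second moment is at most $\int g(u-\log\delta)^2/g(u)\,du$, for every $T$. For a normal intercept with variance $s^2$, this bound is $\exp\{(\log\delta)^2/s^2\}$. The difficulty is that finitely many binary treatments need not identify $G$.

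### 5.1 Proposed Estimator

Let $\widehat b_t$ and $\widehat\Omega_T\in[\omega_0,1]$ be fixed functions, for example estimates from a separate sample. Suppose $|\widehat b_t-b_t|\le\epsilon_b\le1$ for all times and histories, and put $\epsilon_\omega=\mathbb E|\widehat\Omega_T-\Omega_T|$. Divide $(0,1)$ into $m=\lceil\min(n,1/\epsilon_b)^{1/2}\rceil$ equal bins, and let $j(\theta)$ be the bin containing $\theta$.

1. Keep each completer with probability $\omega_0/\widehat\Omega_T$. Split the kept subjects at random into two equal groups, discarding one subject if necessary.
2. For each kept subject, draw $\widehat\Theta$ from the density on $(0,1)$ proportional to the likelihood of that subject's treatments, computed with probabilities $\sigma(\operatorname{logit}\theta+\widehat b_t)$.
3. In the first group, let $\widehat\mu_j$ be the average of $Y_T$ over subjects with $j(\widehat\Theta)=j$.
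4. Let $\widehat\phi_T(\delta)$ be the average of $\widehat\mu_{j\{q(\widehat\Theta;\delta)\}}$ over the second group.

Empty averages are set to zero.

### 5.2 Asymptotic Theory

**Theorem 5.1.** *Suppose B3 and D hold, and $\Theta=\sigma(U)$ has a Lipschitz density $f$ on $(0,1)$. Let $f_\delta$ be the density of $q(\Theta;\delta)$, and put $\eta(M)=\int(f_\delta-Mf)_+$. For all $n,T,M\ge1$ and $\delta\in[1/\delta_u,\delta_u]$,*
$$\mathbb E\big|\widehat\phi_T(\delta)-\phi_T(\delta)\big|\le CM\big(n^{-1/2}+T^{-1/2}+\epsilon_b^{1/2}+\epsilon_\omega\big)+2\eta(M).$$
*The constant $C$ depends only on $K$, $\omega_0$, $\delta_u$ and the Lipschitz constant.*

The proof is given in Appendix A.5. No condition is placed on how the outcome depends on the treatment and covariate path.

If $\log g$ is Lipschitz, then $\eta(M)=0$ for a constant $M$. If $U$ is normal, then $\eta(M)\le n^{-1/2}$ for some $M=\exp\{O(\sqrt{\log n})\}$. So with known offsets and retention probabilities and any $T\ge n$, the error is $O(n^{-1/2})$ in the first case and $n^{-1/2+o(1)}$ in the second. In the same regime, under B4, Theorem 4.2 says that no estimator of $\psi_T(\delta)$ at a fixed $\delta>1$ asymptotically improves on a constant in the worst case.

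**Remark 2.** The term $\epsilon_b^{1/2}$ is at most of order $n^{-1/2}$ if $T\ge n$ and $\epsilon_b=O\{(nT)^{-1/2}\}$. This is the parametric order for coefficients informed by all $nT$ treatment decisions. We take the offset estimator as given and do not construct one here.

## 6 Illustration

With beta-distributed adherence, the limiting risk and the finite-horizon amplification both have closed forms.

**Corollary 6.1.** *Suppose B3 holds with $b_t=0$, D holds, and $\Theta\sim\mathrm{Beta}(\alpha,\beta)$. Let $\Gamma_\alpha,\Gamma_\beta$ be independent unit-scale gamma variables with the indicated shapes. If $\delta>1$ is fixed and $(\log n)/T^{1/\delta}\to y\in(0,\infty)$, then*
$$\mathfrak M_{n,T}(\delta)\to\tfrac12\Pr\big\{(\delta-1-\log\delta)\,\Gamma_\beta\Gamma_\alpha^{-1/\delta}>y\big\}.$$
*Moreover, for every $T$,*
$$\frac{d\,\mathbb E_\delta(A_T)}{d\log\delta}\Big|_{\delta=1}=\mathbb E\{\Theta(1-\Theta)\}\Big(1+\sum_{t=0}^{T-1}\frac1{\alpha+\beta+t}\Big).$$

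The proof is given in Appendix A.6. The corresponding derivative under the subject-level intervention is $\mathbb E\{\Theta(1-\Theta)\}$, so the last factor is the exact amplification of a small shift.

For uniform $\Theta$ this factor grows from $1.5$ at $T=1$ to about $5.1$ at $T=89$, the length of the aspirin study analyzed by Kim et al. (2021). With the milder heterogeneity $\alpha+\beta=10$, it grows from $1.1$ to about $3.3$. These are model calculations and not a reanalysis of that study, but they show that the feedback can matter at horizons already in use.

## 7 Discussion

A shift that is small at every observed history can be large for every subject. We showed that this happens when a monotone latent trait with connected support is learned from the treatment record. In random-intercept models we found the rate of amplification and its statistical cost. The effect $\psi_T(\delta)$ remains well defined and identified, but over long horizons it can differ greatly from the effect of multiplying each subject's odds by $\delta$. A practical check is to report the treatment frequency $\mathbb E_\delta(A_t)$ over time alongside the effect curve.

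Several limitations suggest further work. Our rates use unbounded random effects, and when their variance is small the asymptotic regime may begin late. We have not treated multivariate traits, traits that change over time, or traits that also affect covariates directly. The subject-level effect relies on the treatment model B3, which $\psi_T(\delta)$ does not need. Finally, Theorem 5.1 gives a rate only, and efficient estimators and confidence bands for $\phi_T$ remain to be developed.

## References

Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics* 39.

Barkley, B. G., Hudgens, M. G., Clemens, J. D., Ali, M. and Emch, M. E. (2020). Causal inference from observational studies with clustered interference, with application to a cholera vaccine study. *Annals of Applied Statistics* 14.

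Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.

Ensign, D., Friedler, S. A., Neville, S., Scheidegger, C. and Venkatasubramanian, S. (2018). Runaway feedback loops in predictive policing. arXiv:1706.09847.

Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.

Frick, M., Iijima, R. and Ishii, Y. (2023). Belief convergence under misspecified learning: a martingale approach. *Review of Economic Studies* 90.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research* 21.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. *Journal of Causal Inference* 9. arXiv:1907.04004.

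Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.

Ortega, P. A. et al. (2021). Shaking the foundations: delusions in sequence models for interaction and control. arXiv:2110.10819.

Papadogeorgou, G., Mealli, F. and Zigler, C. M. (2019). Causal inference with interfering units for cluster and population level treatment allocation programs. *Biometrics* 75.

Stiratelli, R., Laird, N. and Ware, J. H. (1984). Random-effects models for serial observations with binary response. *Biometrics* 40.

van der Laan, M. J. and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer.

Wen, L., Marcus, J. L. and Young, J. G. (2023). Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. *Statistical Methods in Medical Research* 32.

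# Appendix

## A Proofs

We write $\mathrm{kl}(p,p')$ for the Kullback–Leibler divergence between Bernoulli laws. In A.2–A.4, the constants $c,C>0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$, $G$ and $\delta_u$, unless stated otherwise.

### A.1 Proof of Theorem 3.1

All probabilities here refer to the intervened process.

**Step 1: the posterior converges.** Let $\varphi$ be bounded and nondecreasing, and put $M_t=\int\varphi\,d\Pi_t$. The covariance $c_t$ of $\varphi(U)$ and $p_t(U)$ under $\Pi_{t-1}$ is nonnegative, since both functions are nondecreasing. By (1),
$$M_t-M_{t-1}=\frac{c_t(A_t-\pi_t)}{\pi_t(1-\pi_t)}.\tag{3}$$
Since $q_t\ge\pi_t$, the process $M_t$ is a bounded submartingale and converges almost surely. Taking $\varphi=\sigma^k$ for $k=1,2,\dots$ shows that $\Pi_t$ converges weakly on $[-\infty,\infty]$ to some $\Pi_\infty$.

Taking $\varphi=\mathbf 1_{[u,\infty)}$ and applying Fatou's lemma shows that the expectation of $\Pi_\infty([-\infty,u))$ is at most $G((-\infty,u))$. Letting $u\to-\infty$, we see that $\Pi_\infty$ has no mass at $-\infty$.

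**Step 2: the limit is a point mass.** Otherwise there are real $u<v$ for which $\Pi_t(U<u)$ and $\Pi_t(U>v)$ are eventually bounded away from zero. For $\varphi=\sigma$,
$$c_t\ge\Pi_{t-1}(U<u)\,\Pi_{t-1}(U>v)\,\{\sigma(v)-\sigma(u)\}\{p_t(v)-p_t(u)\}.$$
Hence $\liminf c_t>0$. But (3) gives $|M_t-M_{t-1}|\ge c_t$, contradicting convergence. Denote the location of the point mass by $u_*$.

**Step 3: $u_*=u_+$.** Consider the event $u_*<u_+$. Equicontinuity gives $\pi_t-p_t(u_*)\to0$, and B2 keeps $p_t(u_*)$ in a compact subset of $(0,1)$. So for some $a>0$, eventually $q_t\ge p_t(u_*)+a$.

Choose rationals $u_*<v_1<v_2<u_+$ such that $p_t(v_2)\le p_t(u_*)+a$ for all $t$. The interval $B=[v_1,v_2]$ has positive $G$-mass. Let $\bar p_t$ be the mean of $p_t(U)$ under $\Pi_{t-1}(\cdot\mid B)$. By B2 there is $a'>0$ such that eventually
$$\pi_t+a'\le\bar p_t\le q_t.$$
With $\beta_t=\operatorname{logit}\bar p_t-\operatorname{logit}\pi_t$, Bayes' rule gives
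$$\log\frac{\Pi_t(B)}{\Pi_{t-1}(B)}=\mathrm{kl}(\bar p_t,\pi_t)+(q_t-\bar p_t)\beta_t+(A_t-q_t)\beta_t .$$
Eventually the first term is at least $2a'^2$ and the second is nonnegative.

On our event $\beta_t$ is bounded, so the partial sums of the third term are $o(t)$. To justify this despite the random choice of $B$, apply the martingale strong law to $(A_t-q_t)\beta_t\mathbf 1(|\beta_t|\le k)$, simultaneously for all integers $k$ and all rational intervals of positive mass.

It follows that $\log\Pi_t(B)\to\infty$, which is impossible. Thus $u_*=u_+$ almost surely. The claim about $q_t$ follows from equicontinuity and the uniform continuity of $\zeta$. ∎

### A.2 Lemmas for the random-intercept model

Put
$$I_t=D_t',\qquad J_t=\min(S_t,N_t)+1,\qquad l_t=\log(t+2),\qquad \widehat p_t=\sigma(V_{t-1}+b_t).$$
The logarithms of $\sigma(v)$, $\sigma(-v)$ and $\sigma'(v)$ are 1-Lipschitz. Together with (2) and $|b_t|\le K$, this gives, for every history,
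$$\sigma(V_t)\asymp\frac{S_t+1}{t+2},\qquad \sigma(-V_t)\asymp\frac{N_t+1}{t+2},\tag{4}$$
$$I_t(v)\asymp(t+2)\sigma'(v),\qquad I_t(V_t)\asymp J_t,\qquad |I_t'|\le I_t.\tag{5}$$
Integrating (5) between $V_t$ and $u$ gives, for $|b|\le K$,
$$|\sigma(u+b)-\sigma(V_t+b)|\lesssim\frac{|D_t(u)|}{t+2},\qquad I_t(u)\le I_t(V_t)+|D_t(u)|.\tag{6}$$

Under $\mathbb P$, we have $D_t(U)=2\sigma(U)-1-\sum_{s\le t}\{A_s-p_s(U)\}$, and the sum is a martingale given $U$. Hence, for any $G$ and with a constant depending only on $K$,
$$\mathbb E|\sigma(V_t)-\sigma(U)|\lesssim t^{-1/2}.\tag{7}$$

The next lemma holds for every history. We need this because intervened histories are atypical under $\mathbb P$.

**Lemma A.1.** *Under B3 and B4,*
$$\pi_{t+1}\gtrsim\frac{S_t+1}{t+2},\qquad 1-\pi_{t+1}\gtrsim\frac{N_t+1}{t+2},\qquad |\pi_{t+1}-\widehat p_{t+1}|\lesssim\frac{\sqrt{J_t}+l_t}{t+2}.$$

*Proof.* Write $\langle\cdot\rangle$ for expectation under $\Pi_t$. The logarithmic derivative of its density is
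$$\rho(u)=\ell'(u)-N_t+\sum_{s\le t}\sigma(-u-b_s)=\lambda(u)-D_t(u),\qquad \lambda=\ell'+2\sigma-1 .$$
For $u\ge u_0=l_t+C$, B4 gives $\rho(u)\le-1/L+te^{K-u}\le-1/(2L)$. Symmetrically, $\rho(u)\ge1/(2L)$ for $u\le-u_0$. Therefore $\Pi_t(|U|>u_0+x)\le e^{-x/(2L)}$ for $x\ge0$, and so $\langle\lambda^2\rangle\lesssim l_t^2$. The exponential decay also justifies integration by parts:
$$\langle h\rho+h'\rangle=0\tag{8}$$
for bounded smooth $h$ with bounded derivative.

Taking $h=\sigma$ in (8) gives
$$\big\langle\sigma(U)\{N_t-\ell'(U)\}\big\rangle\le(te^K+1)\langle\sigma(-U)\rangle .$$
We have $\sigma(u)N_t\ge N_t-t\sigma(-u)$. We also have $-\sigma(u)\ell'(u)\ge1/L-C\sigma(-u)$. For $u\ge L$ this is immediate from B4. For $u<L$ it holds because $\sigma|\ell'|$ is bounded there and $\sigma(-u)\ge\sigma(-L)$. Combining these inequalities,
$$N_t+1/L\lesssim(t+2)\langle\sigma(-U)\rangle\asymp(t+2)(1-\pi_{t+1}).$$
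This is the second claim, and the first is symmetric.

Taking $h=D_t$ in (8) and using (6),
$$\langle D_t^2\rangle=\langle I_t\rangle+\langle\lambda D_t\rangle\le I_t(V_t)+\langle(1+|\lambda|)|D_t|\rangle .$$
By Cauchy–Schwarz, $\langle D_t^2\rangle^{1/2}\lesssim\sqrt{J_t}+l_t$. Averaging the first inequality of (6), with $b=b_{t+1}$, proves the third claim. ∎

From now on let $1\le\delta\le\delta_u$, write $E_t=\mathbb E_\delta(\cdot\mid H_t)$, and put $r_t=l_t/(t\sqrt{J_{t-1}})$. Note that $t^{-2}\lesssim r_t$. We call a sequence of $H_{t+1}$-measurable variables $e_t$ *negligible* if
$$|E_te_t|+E_te_t^2\lesssim r_t.$$

**Lemma A.2.** *Under B3 and B4, $\mathbb E_\delta J_t^{-1}\lesssim(t+2)^{-c}$. If $(e_t)$ is negligible, then $\sum_te_t$ converges $\mathbb Q_\delta$-almost surely, and for all $m\ge0$,*
$$\mathbb E_\delta\sup_{t>m}\Big|\sum_{s=m+1}^te_s\Big|\lesssim(m+1)^{-c}.$$

*Proof.* Since $1-q_{t+1}\ge(1-\pi_{t+1})/\delta_u$, Lemma A.1 gives
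$$E_{t+1}\frac1{N_{t+1}+1}=\frac1{N_t+1}\Big(1-\frac{1-q_{t+1}}{N_t+2}\Big)\le\frac1{N_t+1}\Big(1-\frac c{t+2}\Big).$$
The same argument applies to $S_t$, because $q_{t+1}\ge\pi_{t+1}$. Iterating proves the first claim. After decreasing $c$, it follows that $\mathbb E_\delta r_t\lesssim t^{-1-c}$.

Now split $e_t$ into $E_te_t$ and a martingale difference. The first part is absolutely summable in expectation, with polynomially small tails. The second has summable variances with polynomially small tails, so martingale convergence and Doob's $L_2$ inequality apply. ∎

**Lemma A.3.** *Suppose B3 and B4 hold, and let*
$$\Delta_t=V_t-V_{t-1},\qquad a_t=\frac{\widehat p_t(1-\widehat p_t)}{I_t(V_{t-1})},\qquad \kappa_t=\frac{\gamma}{1-\gamma(1-\widehat p_t)} .$$
*Then $a_t\asymp1/t$ and $0\le\kappa_t-\gamma\lesssim\gamma^2\sigma(-V_{t-1})$. Furthermore,*
$$|\Delta_t|\lesssim1,\qquad E_t\Delta_t^2\lesssim r_t,\qquad E_t\Delta_t=\kappa_ta_t+O(r_t).$$

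*Proof.* The bound on $a_t$ follows from (5), and that on $\kappa_t$ from $1-\gamma\ge1/\delta_u$. By (4), $V_t=\log\{(S_t+1)/(N_t+1)\}+O(1)$, so $\Delta_t$ is bounded.

Equation (2) gives $\int_{V_{t-1}}^{V_t}I_t(v)\,dv=A_t-\widehat p_t$. By (5),
$$|\Delta_t|\lesssim\frac{|A_t-\widehat p_t|}{J_{t-1}},\qquad \Delta_t=\frac{A_t-\widehat p_t}{I_t(V_{t-1})}+O(\Delta_t^2).$$
The intervention multiplies each treatment probability by at most $\delta_u$. So Lemma A.1 gives
$$E_t(A_t-\widehat p_t)^2\le\delta_u\{\widehat p_t(1-\widehat p_t)+|\pi_t-\widehat p_t|\}\lesssim(J_{t-1}+l_t)/t,$$
which proves $E_t\Delta_t^2\lesssim r_t$.

Finally, $q(\cdot\,;\delta)$ is $\delta_u$-Lipschitz, and $q(\widehat p_t;\delta)-\widehat p_t=\kappa_t\widehat p_t(1-\widehat p_t)$. Thus
$$E_t(A_t-\widehat p_t)=\kappa_t\widehat p_t(1-\widehat p_t)+O\{(\sqrt{J_{t-1}}+l_t)/t\}.$$
Dividing by $I_t(V_{t-1})\asymp J_{t-1}$ proves the last claim. ∎

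### A.3 Proofs of Theorem 3.2 and Corollary 3.1

The main step is to find a function of the history that is almost conserved under $\mathbb Q_\delta$.

**Step 1: a preliminary bound.** By Lemma A.3 and Taylor's theorem,
$$\log\sigma(V_t)-\log\sigma(V_{t-1})=\sigma(-V_{t-1})\kappa_ta_t+e'_t,$$
with $(e'_t)$ negligible. The first term on the right is nonnegative, while $\log\sigma\le0$ and $V_0=0$. Summing and applying Lemma A.2 yields
$$\mathbb E_\delta\sup_t|\log\sigma(V_t)|\lesssim1,\qquad \mathbb E_\delta\sum_{t\ge1}\frac{\gamma\,\sigma(-V_{t-1})}t\lesssim1.\tag{9}$$

**Step 2: the almost conserved quantity.** Define
$$B_t(v)=e^vI_t(v)=2\sigma(v)^2+\sum_{s\le t}e^{-b_s}\sigma(v+b_s)^2,\qquad F_t=V_t-\gamma\log B_t(V_t).$$
The derivative $(\log B_t)'(v)$ is a weighted average of $2\sigma(-v)$ and the values $2\sigma(-v-b_s)$. It is therefore $O\{\sigma(-v)\}$. The second derivative of $\log B_t$ is bounded. Since $I_{t-1}\asymp I_t$, we also have
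$$\log B_t(V_{t-1})-\log B_{t-1}(V_{t-1})=-\log(1-a_t)=a_t+O(t^{-2}).$$
Consequently
$$F_t-F_{t-1}=\{1-\gamma(\log B_t)'(V_{t-1})\}\Delta_t-\gamma a_t+O(\Delta_t^2+t^{-2})=d_t+e_t,$$
where $(e_t)$ is negligible and
$$d_t=a_t\{\kappa_t-\gamma-\gamma\kappa_t(\log B_t)'(V_{t-1})\},\qquad |d_t|\lesssim\frac{\gamma^2\sigma(-V_{t-1})}t .$$
By (9), $\mathbb E_\delta\sum_t|d_t|\lesssim\gamma$. Hence $F_t$ converges almost surely to a finite limit $F_\infty$.

Put $Z_t=V_t-\gamma\log t$. Since $B_t(v)\asymp t\sigma(v)^2$ for $t\ge1$, we have $|Z_t-F_t|\lesssim\gamma\{1+|\log\sigma(V_t)|\}$. Lemma A.2 and (9) now give
$$\mathbb E_\delta\sup_{t\ge m}|Z_t-Z_m|\lesssim\gamma+m^{-c},\qquad m\ge1.\tag{10}$$

**Part 1.** The variable $Z_1$ is bounded, so (10) with $m=1$ proves the first assertion. For the second, Lemma A.1 gives
$$\frac{|\pi_T-\widehat p_T|}{\widehat p_T(1-\widehat p_T)}\lesssim \frac{l_T}{\sqrt{J_{T-1}}}.$$
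By Lemma A.2 the right side tends to zero in mean, uniformly in $\delta$.

**Part 2.** For fixed $m$ we have $\delta_T^{-m}\le W_m\le\delta_T^m$. So the law of $Z_m$ under $\mathbb Q_{\delta_T}$ converges to the law of $V_m$ under $\mathbb P$. By (7), the latter converges to $G$ as $m\to\infty$. By (10), $\limsup_T\mathbb E_{\delta_T}|Z_T-Z_m|\lesssim m^{-c}$. Letting $m\to\infty$ proves the claim.

**Part 3.** Let $\Lambda_T=\sum_{t\le T}e^{-b_t}$. Part 1 gives $V_T\to\infty$ almost surely, so $B_T(V_T)\sim\Lambda_T$. By (2),
$$N_T+1=2\sigma(-V_T)+\sum_{t\le T}\sigma(-V_T-b_t)\sim e^{-V_T}\Lambda_T\sim e^{-F_\infty}\Lambda_T^{1/\delta}.$$
This is the first limit, with $\xi=e^{-F_\infty}$.

For the second limit, use the identity
$$\log W_T=\sum_{t\le T}\mathrm{kl}(q_t,\pi_t)+(\log\delta)\sum_{t\le T}(A_t-q_t).\tag{11}$$
Lemma A.1 gives $\pi_t\to1$, and so $\mathrm{kl}(q_t,\pi_t)\sim(\delta-1-\log\delta)(1-q_t)$. Since $N_T\to\infty$, Lévy's conditional Borel–Cantelli lemma gives $\sum_{t\le T}(1-q_t)\sim N_T$. The last sum in (11) equals $\sum_{t\le T}(1-q_t)-N_T$ and is therefore $o(N_T)$. ∎

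*Proof of Corollary 3.1.* For $\delta>1$, Theorem 3.1 and the martingale strong law give $S_T/T\to q(\theta_+;\delta)$. The case $\delta<1$ is symmetric, and $S_T/T\to\Theta$ when $\delta=1$. Bounded convergence gives the first display.

When $b_t=0$, we have $\sigma(V_T)=(S_T+1)/(T+2)$. For $d\ge1$ and $\delta_T=d^{1/\log T}$, Theorem 3.2 gives $V_T\rightsquigarrow U+\log d$. This proves the second display, with $d<1$ again following by symmetry. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

Lemma A.1 and (4) imply
$$\frac{J_{t-1}}t\lesssim\pi_t(1-\pi_t)\lesssim\frac{J_{t-1}+l_t}t.\tag{12}$$

*Proof of Theorem 4.1.* On an always-treated path, (1) gives $\prod_{t\le T}\pi_t=\int\prod_{t\le T}p_t(u)\,dG(u)$. For $u\ge K+\log T$ the integrand is at least $\{T/(T+1)\}^T\ge e^{-1}$. So the weight $\prod_tA_t/\pi_t$, which has mean one, is at most $e/\mathbb P(U\ge K+\log T)$. With D this proves the first inequality. The second follows because B4 implies $g(u)\ge e^{-C(1+u^2)}$.

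Now fix $\delta>1$ and allow constants to depend on it. Comparing the treatment factors at each timepoint gives
$$\mathbb E(W_T^2)=\mathbb E_{\delta^2}\prod_{t\le T}\chi(\pi_t),\qquad \chi(p)=\frac{\delta^2p+1-p}{(\delta p+1-p)^2}\ge1+\gamma^2p(1-p).$$
Consider the event that the first $2m$ treatments are $1,0,1,0,\dots$. By Lemma A.1, each of these choices has conditional $\mathbb Q_{\delta^2}$-probability bounded below, whatever the covariates. The event therefore has probability at least $e^{-Cm}$.

On this event $J_t\ge m$ for all $t\ge2m$. By (12),
$$\mathbb E(W_T^2)\ge\exp\Big\{cm\log\frac{T+2}{2m+2}-Cm\Big\}.$$
Taking $m=\lfloor\varepsilon T\rfloor$ for a small enough fixed $\varepsilon$ gives $\mathbb E(W_T^2)\ge e^{c'T}$ for large $T$.

Conditioning on everything except $Y_T$ shows that
$$\operatorname{Var}(\widehat\psi_{inc})\ge v_0\,\mathbb E(W_T^2/\Omega_T)\ge v_0e^{c'T},$$
which proves the claim about the variance ratio.

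By Theorem 4.1 of Kim et al. (2021), the efficient influence function of $\psi_T(\delta)$ equals $\widehat\psi_{inc}$ plus terms that do not involve $Y_T$. Its variance obeys the same lower bound. The efficiency bound for the always-treated mean is at most the variance of the weighted estimator with true weights (van der Laan and Robins, 2003). This proves the last claim. ∎

*Proof of Theorem 4.2.* For every $M>0$,
$$\tfrac12\Big(1-\frac nM\Big)\mathbb Q_\delta(W_T>M)\le\mathfrak M_{n,T}(\delta)\le\tfrac12\mathbb Q_\delta(W_T>M)+\tfrac12\sqrt{\frac M{n\omega_0}}.\tag{13}$$
This is a standard truncation argument (compare Chatterjee and Diaconis, 2018; Ma et al., 2022), which we include for completeness.

For the upper bound, use $1/2$ plus the sample mean of
$$(Y_T-\tfrac12)\,W_T\mathbf 1(W_T\le M)\,R_{T+1}/\Omega_T.$$
The two terms in (13) bound its bias and standard deviation.

For the lower bound, compare the outcomes $Y_T=0$ and $Y_T=\mathbf 1(W_T>M)$. Their targets differ by $\mathbb Q_\delta(W_T>M)$. Since $\mathbb P(W_T>M)\le1/M$, the two samples can be coupled to agree with probability at least $1-n/M$. When they agree, the two errors of any estimator sum to at least the difference of the targets.

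It remains to find the size of $\log W_T$ under $\mathbb Q_\delta$. Let $Z^*=\sup_t|Z_t|$, which is tight uniformly in $\delta$ by Theorem 3.2. By (4), $J_{t-1}/t\asymp e^{-|V_{t-1}|}$, and this lies between constant multiples of $e^{-Z^*}t^{-\gamma}$ and $e^{Z^*}t^{-\gamma}$. Also $\sum_{t\le T}t^{-\gamma}\asymp T^{1/\delta}$ and $\sum_{t\le T}l_t/t\lesssim T^{1/\delta_u}$. So (12) gives
$$e^{-Z^*}T^{1/\delta}\lesssim\sum_{t\le T}\pi_t(1-\pi_t)\lesssim e^{Z^*}T^{1/\delta}.$$

In (11) we have
$$\mathrm{kl}(q_t,\pi_t)=\int_0^{\log\delta}x\,\sigma'(\operatorname{logit}\pi_t+x)\,dx\asymp(\log\delta)^2\pi_t(1-\pi_t),$$
and the martingale increments have conditional variances of the same order. The first sum in (11) is thus between $ce^{-Z^*}k_T$ and $Ce^{Z^*}k_T$. By Lenglart's inequality, the martingale term is of order at most $\sqrt{k_T}$ in probability. Hence
$$\lim_{a\to\infty}\liminf_{T\to\infty}\mathbb Q_{\delta_T}\big(k_T/a\le\log W_T\le ak_T\big)=1 .$$

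If $(\log n)/k_T\to\infty$, take $M=\sqrt n$ in the upper bound of (13). If $(\log n)/k_T\to0$, take $\log M=\{k_T(1+\log n)\}^{1/2}$ in the lower bound. Then $n/M\to0$ and $(\log M)/k_T\to0$, as required. ∎

### A.5 Proof of Theorem 5.1

Constants here depend on the quantities listed in the theorem. Both $f$ and $f_\delta$ are bounded and Lipschitz with such constants.

**Step 1: the imputed trait is close in law to the true trait.** Let $\tau$ be the $L_1$ distance between the law of
$$\big(j(\widehat\Theta),\ j\{q(\widehat\Theta;\delta)\},\ Y_T\big)$$
for a kept subject, and the law under $\mathbb P$ of the same triple with $\Theta$ in place of $\widehat\Theta$. We claim that
$$\tau\lesssim\epsilon_\omega+T^{-1/2}+m\epsilon_b.\tag{14}$$

The full record $O=(H_T,A_T,Y_T)$ of a kept subject has density proportional to $\Omega_T/\widehat\Omega_T$ relative to its law under $\mathbb P$. Replacing the former law by the latter costs $O(\epsilon_\omega)$.

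Let $\widetilde\Theta$ be the draw in step 2 of the estimator when the true offsets are used. Let $\mathbb P_0$ be the model with $\Theta$ uniform and all other components unchanged. Under $\mathbb P_0$, $\widetilde\Theta$ is a posterior draw, so $(\Theta,O)$ and $(\widetilde\Theta,O)$ have a common law. Under $\mathbb P$, their densities relative to this common law are $f(\theta)$ and $\mathbb E_0\{f(\Theta)\mid O\}$. By (7), their $L_1$ distance is
$$\mathbb E_0\big|f(\Theta)-\mathbb E_0\{f(\Theta)\mid O\}\big|\le2\,\mathbb E_0\big|f(\Theta)-f\{\sigma(V_T)\}\big|\lesssim T^{-1/2}.$$

Given $O$, the density of $\operatorname{logit}\widetilde\Theta$ has logarithmic derivative $-D_T$. That of $\operatorname{logit}\widehat\Theta$ has logarithmic derivative $-\widehat D_T$, where $\widehat D_T$ is (2) with estimated offsets. We have
$$D_T(u-\epsilon_b)\le\widehat D_T(u)\le D_T(u+\epsilon_b).$$
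So $\operatorname{logit}\widehat\Theta$ lies between $\operatorname{logit}\widetilde\Theta-\epsilon_b$ and $\operatorname{logit}\widetilde\Theta+\epsilon_b$ in likelihood ratio order, and hence in stochastic order. Under the quantile coupling the two logits differ by at most $\epsilon_b$.

A bin index can then change only if $\widetilde\Theta$ or $q(\widetilde\Theta;\delta)$ is within $\epsilon_b$ of a bin edge. By the preceding $L_1$ bound and the boundedness of $f$ and $f_\delta$, this has probability $O(T^{-1/2}+m\epsilon_b)$. This proves (14).

**Step 2: bias.** For a kept subject define
$$P_j=\Pr\{j(\widehat\Theta)=j\},\qquad Q_j=\Pr[j\{q(\widehat\Theta;\delta)\}=j],\qquad \nu_j=\mathbb E[Y_T\mathbf 1\{j(\widehat\Theta)=j\}].$$
Each $P_j$ is positive. Let $P_j^0,Q_j^0,\nu_j^0$ be the corresponding quantities for $\Theta$ under $\mathbb P$. Each of the three vectors is within $\tau$ of its counterpart in $\ell_1$.

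Put $w_j=\min(M,Q_j/P_j)$ and $w(\theta)=w_{j(\theta)}$. Then
$$\eta_1:=\sum_j(Q_j-w_jP_j)=\sum_j(Q_j-MP_j)_+\le\eta(M)+2M\tau .$$
Replacing $f$ and $f_\delta$ by their bin averages gives
$$\int|wf-f_\delta|\le\frac{CM}m+\sum_j|w_jP_j^0-Q_j^0|\le\frac{CM}m+2M\tau+\eta_1 .$$
Let $\mu(\theta)=\mathbb E(Y_T\mid\Theta=\theta)\in[0,1]$. Since $\phi_T(\delta)=\int\mu f_\delta$ and $\sum_jw_j\nu_j^0=\int\mu wf$, we obtain
$$\Big|\sum_jw_j\nu_j-\phi_T(\delta)\Big|\le CM(m^{-1}+\tau)+\eta_1.\tag{15}$$

**Step 3: sampling error.** Condition on the common group size $k\ge1$. Averaging over the second group estimates $\sum_jQ_j\widehat\mu_j$ with expected error at most $k^{-1/2}$. This sum is within $\eta_1$ of $\sum_jw_jP_j\widehat\mu_j$.

Given the bin counts $k_j$ in the first group, the $\widehat\mu_j$ are independent. When $k_j>0$, $\widehat\mu_j$ has mean $\nu_j/P_j$ and variance at most $1/k_j$. The binomial bounds $\mathbb E\{\mathbf 1(k_j>0)/k_j\}\le2/(kP_j)$ and $P_j(1-P_j)^k\le1/k$ give
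$$\mathbb E\Big|\sum_jw_j(P_j\widehat\mu_j-\nu_j)\Big|\le M\sqrt{2/k}+Mm/k .$$

Each subject is kept with probability at least $\omega_0^2$. Thus $k\ge n\omega_0^2/4$ outside an event of probability $O(1/n)$, on which the error is at most one. Our choice of $m$ gives
$$m/n+1/m+m\epsilon_b\lesssim n^{-1/2}+\epsilon_b^{1/2}.$$
Combining these bounds with (14) and (15) proves the theorem. ∎

### A.6 Proof of Corollary 6.1

Here
$$q_{t+1}=\frac{\delta(\alpha+S_t)}{\delta(\alpha+S_t)+\beta+N_t}.$$
Following Athreya and Karlin (1968), $(\alpha+S_t,\beta+N_t)$ is the jump chain of two independent linear birth processes, with rates $\delta$ and $1$ and initial values $\alpha$ and $\beta$. At time $s\to\infty$, these are almost surely asymptotic to $\Gamma_\alpha e^{\delta s}$ and $\Gamma_\beta e^s$. Hence $\xi$ has the law of $\Gamma_\beta\Gamma_\alpha^{-1/\delta}$, which is continuous. By Theorem 3.2,
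$$T^{-1/\delta}\log W_T\to(\delta-1-\log\delta)\,\xi.$$
Apply (13) with $M=n^{1+\varepsilon}$ in the lower bound and $M=n^{1-\varepsilon}$ in the upper bound. Letting $\varepsilon\downarrow0$ gives the limiting risk.

The derivative of $W_T$ with respect to $\log\delta$ at $\delta=1$ is $\sum_{t\le T}(A_t-\pi_t)$. Conditioning on $\Theta$ and $H_t$ in each term gives
$$\sum_{t\le T}\mathbb E\{A_T(A_t-\pi_t)\}=\mathbb E\{\Theta(1-\Theta)\}+\sum_{t\le T}\mathbb E\operatorname{Var}(\Theta\mid H_t).$$
The posterior given $H_t$ is a beta distribution whose parameters sum to $\alpha+\beta+t-1$. Therefore
$$\operatorname{Var}(\Theta\mid H_t)=\frac{\mathbb E\{\Theta(1-\Theta)\mid H_t\}}{\alpha+\beta+t-1},$$
and taking expectations gives the stated formula. ∎
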